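# Coupling quantum channels: a reduction to states under two-way communication, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare finite-dimensional quantum channels by the entanglement needed to simulate one with the other, when two-way classical communication is free. First, we show that every channel, acting on a memoryless source, is asymptotically the same resource as the bipartite state it creates from a purification of that source: $n$ copies of the state and $o(n)$ ebits implement $n$ parallel uses of the channel, with vanishing error on the whole block. Consequently, the cost of simulating one channel by another is a max-min of conversion costs between their output states. This holds for all channels if the error is measured on inputs with a product marginal, and in diamond norm if the target has an injective complementary channel. In both settings, a target within diamond distance $\epsilon<1/16$ costs at most $5\sqrt\epsilon\log(d/\epsilon)$ ebits per use, where $d$ is the input dimension.

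Second, we show that the restrictions cannot simply be dropped. In diamond norm, the cost of a general target can remain of order $\log d$ as $\epsilon\to0$. With only forward communication, it can remain bounded away from zero even on maximally entangled inputs.

## I. Introduction

Winter's continuity bound for the entanglement cost rests on a quantum coupling: two close states are related by an operation that hardly disturbs a purification [1, Prop. 5]. Closeness of bipartite states has since been given an operational meaning under local operations and two-way classical communication (LOCC).

**Lemma 1** (Schmitt and Sutter [2, Lemma 2.1]). *Let $\rho,\sigma$ be states of a bipartite system with one local dimension at most $d$, and let $\frac12\|\rho-\sigma\|_1\le\epsilon<\frac1{16}$. Then LOCC and $n\kappa(\epsilon,d)+o(n)$ ebits convert $\rho^{\otimes n}$ into $\sigma^{\otimes n}$ with vanishing error, where*
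$$\kappa(\epsilon,d)=5\sqrt\epsilon\,\log(d/\epsilon).$$

We have rounded their constant up, and supplied by teleportation the $o(n)$ additional copies in their statement.

Our question is whether channels can be coupled in the same sense. The continuity of particular capacities [3] does not answer it, and the argument for states does not transfer. Once a channel has been used, part of its input is with the environment and the reference system is out of reach, so Alice and Bob do not hold the state that needs repair.

More generally, one would like to know when one channel can simulate another. With free entanglement, the quantum reverse Shannon theorem gives the answer [4]. With free classical communication, there are results for a noiseless resource [5] and for a noiseless target [6]. Channels that are covariant under the teleportation corrections are interchangeable with their Choi states [7, 8]. Here we allow both channels to be noisy and assume no symmetry.

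All physical systems are finite dimensional, logarithms are binary, and errors are measured by $\frac12\|\cdot\|_1$. For a channel $\mathcal M:A\to B$ and a state $\xi$ on $A$, put $d=|A|$ and
$$|\psi_\xi\rangle=\sum_i|i\rangle^{A'}\otimes\sqrt\xi\,|i\rangle^A,\qquad \mathcal M_\xi=(\mathrm{id}\otimes\mathcal M)\psi_\xi .$$
Let $\Gamma_r(X\to Y)$ be the infimum of all $c\ge0$ such that $\lfloor rn\rfloor$ units of $X$, $\lfloor cn\rfloor$ ebits and LOCC yield $Y^{\otimes n}$ with vanishing error. Here $r>0$, and $X,Y$ are bipartite states or channels from Alice to Bob. Uses of a resource channel may be interleaved with LOCC in any way.

When $Y$ is a channel, Alice receives $A^n$ at the start. An *input* is a state on $RA^n$, with an arbitrary reference $R$, and the error is measured on $RB^n$. For $\Gamma_r$ we take the worst case over *product inputs*, meaning those whose marginal on $A^n$ is a product state. The factors may differ and are unknown to the parties. For $\Gamma_r^\diamond$ we take the worst case over all inputs, which is the diamond norm criterion.

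Our main result is that, for all channels,
$$\Gamma_r(\mathcal N\to\mathcal M)=\max_\xi\min_{\xi'}\ \Gamma_r(\mathcal N_{\xi'}\to\mathcal M_\xi).\tag{1}$$
The same formula holds for $\Gamma_r^\diamond$ if the complementary channel of $\mathcal M$ is injective as a linear map. This includes every channel with a full-rank Choi matrix. Eq. (1) is a reduction to states, and we do not evaluate its right-hand side in general. Together with Lemma 1, however, it gives the desired coupling.

Section II constructs a teleportation protocol of rate one that commutes with every memoryless channel. Its resource is not a tensor power, and Section III shows how to obtain it from one after the noise has acted. Section IV combines these steps to prove Eq. (1). Section V shows that the coupling can fail in diamond norm for general targets, and that it can fail without backward communication.

## II. Teleportation

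In port-based teleportation [9, 10], Bob's only correction is to select some of his systems, called ports. This commutes with applying the same channel to every port. We need a version in which almost all ports are used.

This is possible on inputs whose collective observables have normal fluctuations. Assume $d\ge2$, fix a Hilbert-Schmidt orthonormal basis $H_1,\dots,H_{d^2}$ of the Hermitian matrices on $A$, and define
$$\Delta_\xi(\zeta)=\sum_a\operatorname{Tr}\zeta\Big(\sum_{i=1}^nH_a^{(i)}-n\operatorname{Tr}\xi H_a\Big)^2 .$$
Appending an independent copy of $\xi$ increases $\Delta_\xi$ by at most $d$. In particular, $\Delta_\xi(\xi^{\otimes n})\le dn$.

**Lemma 2.** *Let $\xi$ have full rank, and let $K,\eta>0$. There are $\beta>0$ and a finite ensemble of states $\{\mu_h,\sigma_h\}$ such that the following holds for all large $n$. Put $N=n+\lceil2\beta\sqrt n\rceil$ and*
$$\xi_h=\xi+\frac{\beta}{\sqrt N}(\sigma_h-\xi),\qquad|\tau\rangle=\sum_h\sqrt{\mu_h}\,|h\rangle^G|\psi_{\xi_h}\rangle^{\otimes N}.\tag{2}$$
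*Alice holds $GA'^N$, and Bob holds the other $N$ systems as ports. There is a measurement on Alice's input and $GA'^N$ whose outcome lists $n$ distinct ports, such that every input $\zeta$ with $\Delta_\xi(\zeta)\le Kn$ is reproduced on $R$ and these ports with error at most $\eta$.*

The reason is that shuffling with $O(\sqrt n)$ suitable dummy systems hides the input. Let $\mathcal S$ be the average over all permutations of the copies of $A$. Let $\omega_k=\int d\sigma\,\sigma^{\otimes k}$, where $\sigma$ is the marginal of a uniformly random pure state on $A'A$.

**Proposition 3.** *Let $\zeta$ be a state on $RA^l$, let $\Delta\ge\max\{\Delta_\xi(\zeta),dl\}$, and let $1\le j\le k/d$ be an integer. Then*
$$\big\|\mathcal S(\zeta\otimes\omega_k)-\zeta^R\otimes\mathcal S(\xi^{\otimes l}\otimes\omega_k)\big\|_1\le c_d\Big(\sqrt{j/k}+\sqrt\Delta/j\Big),$$
*where $c_d$ depends only on $d$.*

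Appending systems and symmetrizing is also the idea of Lami's blurring [11]. The proof below uses Fell's absorption principle, and parallels the link between port-based teleportation and the estimation of a unitary [12].

**Proof.** Let $\mathsf L$ be the left regular representation of $U(d)$ on $L^2=L^2(U(d))$. Say that a state $\alpha$ on $R\otimes L^2$ *represents* a state $\Omega$ on $RA^{l+k}$ if
$$\operatorname{Tr}\alpha(x\otimes\mathsf L_u)=\operatorname{Tr}\Omega\,(x\otimes u^{\otimes(l+k)})$$
for all operators $x$ on $R$ and all $u\in U(d)$. If $\alpha,\alpha'$ represent $\Omega,\Omega'$, then
$$\|\mathcal S(\Omega)-\mathcal S(\Omega')\|_1\le\|\alpha-\alpha'\|_1.\tag{3}$$
Indeed, the left side equals $\operatorname{Tr}(\Omega-\Omega')Y$ for a permutation-invariant contraction $Y$. By Schur-Weyl duality, $Y$ has blocks $Y_\lambda$ acting on $R\otimes Q_\lambda$, where the $Q_\lambda$ are inequivalent irreducible representations of $U(d)$. By Peter-Weyl, there is a function $y(u)$ such that $\int y(u)\otimes Q(u)\,du$ equals $Y_\lambda$ for $Q=Q_\lambda$, and vanishes for all other irreducible $Q$. Then $\int y(u)\otimes\mathsf L_u\,du$ is a contraction with the same expectation values as $Y$, which proves (3).

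Let $d_\lambda$ and $\chi_\lambda$ be the dimension and character of $Q_\lambda$, where $\lambda$ runs over the partitions of $k$ with at most $d$ parts. Since $\mathrm{Sym}^k(A'A)=\bigoplus_\lambda Q_\lambda\otimes Q_\lambda$,
$$\operatorname{Tr}\omega_ku^{\otimes k}=\frac1{D_k}\sum_\lambda d_\lambda\chi_\lambda(u),\qquad D_k=\sum_\lambda d_\lambda^2=\binom{k+d^2-1}{d^2-1}.$$
By Schur orthogonality this equals $\langle g,\mathsf L_ug\rangle$, for the unit vector $g=D_k^{-1/2}\sum_\lambda d_\lambda\overline{\chi_\lambda}$. Let $|\zeta\rangle$ purify $\zeta$, and consider the vector-valued function
$$v\longmapsto g(v)\,(v^\dagger)^{\otimes l}|\zeta\rangle .\tag{4}$$
Its expectation value of $x\otimes\mathsf L_u$ is $\langle g,\mathsf L_ug\rangle\,\langle\zeta|x\otimes u^{\otimes l}|\zeta\rangle$. Hence its marginal on $R\otimes L^2$ represents $\zeta\otimes\omega_k$.

Next we show that the probability density $|g|^2$ concentrates near the scalar matrices. Let $\chi$ and $s$ be the character and dimension of $\nu=\mathrm{Sym}^jA$. If the $d$-th part of $\lambda$ is at least $j$, then $Q_\lambda\otimes\nu\otimes\bar\nu$ is a polynomial representation of degree $k$. All its constituents then occur in the sum defining $g$. Keeping only these $\lambda$ and counting dimensions,
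$$\int|g|^2\,\frac{|\chi|^2}{s^2}\,dv\ \ge\ \frac{D_{k-dj}}{D_k}\ \ge\ 1-\frac{d^3j}{k}.$$
So $|\chi(v)|\ge s/2$, except with probability at most $4d^3j/(3k)$.

Now $\chi(v)$ is the complete symmetric polynomial $h_j$ of the eigenvalues $x_1,\dots,x_d$ of $v$, and
$$(x_1-x_2)\,h_j(x_1,\dots,x_d)=h_{j+1}(x_1,x_3,\dots)-h_{j+1}(x_2,x_3,\dots).$$
Counting monomials bounds the right side by $2s(d-1)/(j+1)$. Thus $|\chi(v)|\ge s/2$ forces all eigenvalues to lie within $4d/j$ of each other. Such a $v$ has the form $e^{i\theta}e^{iH}$ with $\|H\|_2\le2\pi d^{3/2}/j$. Put $\varphi(v)=l\theta+l\operatorname{Tr}\xi H$ for these $v$, and $\varphi(v)=0$ for the others. By Cauchy-Schwarz,
$$\big\|\big((v^\dagger)^{\otimes l}-e^{-i\varphi(v)}\big)|\zeta\rangle\big\|\le\Big\|\Big(\sum_iH^{(i)}-l\operatorname{Tr}\xi H\Big)|\zeta\rangle\Big\|\le\|H\|_2\sqrt\Delta .$$
The vector (4) is therefore within $O(\sqrt{j/k}+\sqrt\Delta/j)$ of $ge^{-i\varphi}\otimes|\zeta\rangle$.

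The same argument, with the same $\varphi$, applies to $\zeta^R\otimes\xi^{\otimes l}$. The two approximating vectors have equal marginals on $R\otimes L^2$, and (3) gives the claim. ∎

**Proof of Lemma 2.** With $t=\beta/\sqrt N$, expanding the tensor power gives
$$\bar\tau:=\int d\sigma\,\big((1-t)\xi+t\sigma\big)^{\otimes N}=\mathbb E_k\,\mathcal S\big(\xi^{\otimes(N-k)}\otimes\omega_k\big),$$
where $k$ is binomial with parameters $N,t$. With probability tending to one, $\frac12\beta\sqrt n\le k\le N-n$. Let $\omega$ be the average of $\xi^{\otimes(N-n-k)}\otimes\omega_k$ conditional on this event.

Apply Proposition 3 for each $k$, with $j=\lceil\sqrt{\beta n}\rceil$ and $\Delta=Kn+dN$. For large $\beta$, and uniformly over the admissible inputs,
$$\|\mathcal S(\zeta\otimes\omega)-\zeta^R\otimes\bar\tau\|_1=O(\beta^{-1/4})+o(1).\tag{5}$$
Fix $\beta$ to make this small. The square root is Lipschitz near the full-rank matrix $\xi$. Hence $\sigma\mapsto\psi_{(1-t)\xi+t\sigma}^{\otimes N}$ is Lipschitz in trace distance, with a constant independent of $N$. We may thus replace $d\sigma$ by a finite ensemble, independent of $n$, at arbitrarily small additional error. This replaces $\bar\tau$ by the marginal of (2) on the ports.

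It suffices to treat pure inputs. For these, Alice holds a purification of $R$ together with the ports. The state $\mathcal S(\zeta\otimes\omega)$ is a mixture over permutations $\pi$, and in each term the ports $\pi(1),\dots,\pi(n)$ carry $\zeta$. By (5) and Uhlmann's theorem, Alice has a measurement that produces this ensemble up to small error.

Finally we remove the dependence of the measurement on $\zeta$. If the protocol has Kraus operators $K_m$, its squared fidelity is $\sum_m|\operatorname{Tr}\zeta^{A^n}K_m|^2$. This is convex in $\zeta^{A^n}$ and linear in the measurement. Both range over compact convex sets, so the minimax theorem provides one measurement for all admissible inputs. ∎

## III. Collective modes

By Lemma 2, the state $(\mathrm{id}\otimes\mathcal M^{\otimes N})\tau$ implements $\mathcal M^{\otimes n}$. We want to prepare it from $\mathcal M_\xi^{\otimes N}$. Lemma 1 would give any single term of (2), but we need their superposition.

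The terms differ only in finitely many collective degrees of freedom, which become bosonic modes for large $N$. This is the picture of quantum local asymptotic normality [13]. We show that two distant parties can overwrite these modes with sublinear communication.

**Lemma 4.** *Let $X$ be a system shared by Alice and Bob, and let*
$$|\psi\rangle=\sum_{i=1}^{|E|}\sqrt{p_i}\,|i\rangle^X|i\rangle^E,$$
*with the $p_i$ positive and distinct. For finitely many $h$, let $\mu_h$ be probabilities. Let $\phi_h$ be unit vectors in $XE$, depending on $N$, such that $\langle\psi|\phi_h\rangle>0$ and $\sqrt N(\phi_h-\psi)$ converges.*

*For each $\eta>0$ and all large $N$, LOCC and $O(\sqrt N\log^2N)$ ebits convert $(\psi^X)^{\otimes N}$, with error at most $\eta$, into the marginal on $GX^N$ of*
$$|\Theta_N\rangle=\sum_h\sqrt{\mu_h}\,|h\rangle^G|\phi_h\rangle^{\otimes N}.$$
*Alice holds $G$. The implied constant may depend on everything except $N$.*

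We use the following result on Hamiltonian simulation [14]. Suppose $Y=\sum_l\alpha_lU_l$ is Hermitian, the $U_l$ are unitary, $\alpha_l>0$, and $\sum_l\alpha_l\le\alpha$ with $\alpha\geq2$. Then $e^{iY}$ can be implemented to accuracy $\eta$ using gates on ancillas and $O(\alpha\log(\alpha/\eta))$ controlled calls to $\sum_l|l\rangle\langle l|\otimes U_l$ and its inverse.

**Proof.** *The bosonic limit.* Let $\mathfrak h=\psi^\perp$, and let $\mathcal F$ be the symmetric Fock space over $\mathfrak h$. Embed $\mathrm{Sym}^N(XE)$ isometrically in $\mathcal F$ by
$$(a\psi+w)^{\otimes N}\longmapsto\bigoplus_{k\le N}\binom Nk^{1/2}a^{N-k}w^{\otimes k},\qquad w\in\mathfrak h.\tag{6}$$
Suppose $\phi$ is a unit vector with $\langle\psi|\phi\rangle>0$ and $\sqrt N(\phi-\psi)\to f$. By dominated convergence, $\phi^{\otimes N}$ tends to the coherent vector with amplitude $f$.

For Hermitian $H$ with $\langle\psi|H|\psi\rangle=0$, put $W_N(H)=(e^{iH/\sqrt N})^{\otimes N}$. Regard it as a unitary on $\mathcal F$, equal to the identity on the orthogonal complement of the range of (6). Writing $e^{iH/\sqrt N}\phi=a\psi+w$, we have
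$$\sqrt Nw\to f+iH\psi,\qquad a^N\to\exp\big(-\tfrac12\|f\|^2+i\langle H\psi|f\rangle-\tfrac12\|H\psi\|^2\big).$$
Coherent vectors span a dense subspace, so $W_N(H)$ converges strongly to the displacement $W(H)$ by $iH\psi$.

Split $\mathfrak h=\mathfrak h_0\oplus\mathfrak h_1$, where $\mathfrak h_0$ lies in the span of the $|ii\rangle$ and $\mathfrak h_1$ is spanned by the $|ji\rangle$ with $j\ne i$. Diagonal $H$, on either $X$ or $E$, give exactly the real vectors $H\psi$ of $\mathfrak h_0$.

Off-diagonal $H$ on $X$ and on $E$ give real subspaces $L_X$ and $L_E$ of $\mathfrak h_1$. In the plane spanned by $|ij\rangle$ and $|ji\rangle$, with $i<j\le|E|$, their elements are respectively
$$b\sqrt{p_j}\,|ij\rangle+\bar b\sqrt{p_i}\,|ji\rangle\quad\text{and}\quad b\sqrt{p_i}\,|ij\rangle+\bar b\sqrt{p_j}\,|ji\rangle\qquad(b\in\mathbb C).$$
These subspaces are complementary because $p_i\ne p_j$. The complex lines through $|ji\rangle$ with $j>|E|$ belong to $L_X$. Thus $\mathfrak h_1=L_X\oplus L_E$.

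The two summands are symplectically orthogonal, since operators on $X$ and $E$ commute. Each is therefore nondegenerate, and the Stone-von Neumann theorem gives
$$\mathcal F=L^2(\mathbb R^{|E|-1})\otimes\mathcal F_X\otimes\mathcal F_E .$$
The $W(H)$ with $H$ on $X$ generate the von Neumann algebra $L^\infty\otimes\mathcal B(\mathcal F_X)$. Those with $H$ on $E$ generate $L^\infty\otimes\mathcal B(\mathcal F_E)$. Write $z\in\mathbb R^{|E|-1}$ for the classical variable that these algebras share.

*The classical variable.* Let $p_{h,i}=\langle i|\phi_h^E|i\rangle$ and
$$|\gamma_h\rangle=\sum_i\sqrt{p_{h,i}}\,|ii\rangle,\qquad|\Xi_N\rangle=\sum_h\sqrt{\mu_h}\,|h\rangle^{G'}|\gamma_h\rangle^{\otimes N},$$
where $G'$ belongs to the environment. Since $p_{h,i}=p_i+O(N^{-1/2})$, the state $\gamma_h^X$ is a mixture of $\psi^X$ and another state of weight $O(N^{-1/2})$. The parties sample $h$, replace each copy with this probability, and forget their choices. This prepares the marginal of $\Xi_N$ on $X^N$, with vanishing error and $O(\sqrt N)$ ebits.

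Both $\Xi_N$ and $\Theta_N$ converge in Fock space. View the limits as vector-valued functions $\Xi(z)$ and $\Theta(z)$. For diagonal $H$ on $E$, the operator $W_N(H)$ has the same expectation in $\Xi_N$ and $\Theta_N$. The limiting distributions of $z$ therefore agree:
$$\|\Xi(z)\|=\|\Theta(z)\|=:m(z)\quad\text{almost everywhere.}$$

*The quantum modes.* Give Alice a work register $T=\tilde{\mathcal F}_X\otimes\tilde{\mathcal F}_E$, a copy of $\mathcal F_X\otimes\mathcal F_E$. Define two unitaries controlled by $z$:

- $U$ turns a blank vector of $GT$ into $\Theta(z)/m(z)$, and then swaps $\mathcal F_X$ with $\tilde{\mathcal F}_X$.
- $U'$ turns a blank vector of $G'T$ into $\Xi(z)/m(z)$, and then swaps $\mathcal F_E$ with $\tilde{\mathcal F}_E$.

The preparations can be chosen measurably in $z$, for instance as phases times reflections. Then
$$U\big(\Xi\otimes|0\rangle^{GT}\big)=U'\big(\Theta\otimes|0\rangle^{G'T}\big).\tag{7}$$
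Indeed, both sides equal $m(z)^{-1}$ times the tensor product of $\Theta(z)$, placed on $G\mathcal F_X\tilde{\mathcal F}_E$, and $\Xi(z)$, placed on $G'\tilde{\mathcal F}_X\mathcal F_E$.

*Return to finite $N$.* The unitary $U$ is the exponential of a bounded self-adjoint element of $\mathcal B(GT)\otimes L^\infty\otimes\mathcal B(\mathcal F_X)$, multiplied by $i$. By Kaplansky's density theorem, its action in (7) is approximated to any given accuracy by $e^{iY}$, for a finite sum
$$Y=\sum_l a_l\otimes W(H_l)+\text{h.c.}$$
Here the $H_l$ act on $X$, and the $a_l$ are finite matrices. So $T$ may now be truncated to a finite dimension independent of $N$.

Replace $W$ by $W_N$ to define $Y_N$. These operators are uniformly bounded and converge strongly to $Y$, so $e^{iY_N}\to e^{iY}$ strongly. In the same way, $U'$ gives unitaries $e^{iY_N'}$ on $G'TE^N$. By (7), the vectors
$$e^{iY_N}\big(\Xi_N\otimes|0\rangle\big)\quad\text{and}\quad e^{iY'_N}\big(\Theta_N\otimes|0\rangle\big)$$
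are as close as we wish for large $N$. The second unitary does not act on $GX^N$. Applying $e^{iY_N}$ and discarding $T$ thus yields the required marginal.

*The cost.* The operator $Y_N$ is a linear combination, with fixed coefficients, of products of unitaries on $GT$ with the $W_N(\pm H_l)$. By [14], $e^{iY_N}$ needs only a bounded number of controlled applications of the latter.

Each of these is generated by $N^{-1/2}\sum_iH^{(i)}$, times a control projector held by Alice. Expand this generator in products of a unitary of Alice and a unitary of Bob. There are $O(N)$ terms, of total weight $O(\sqrt N)$, so [14] requires $O(\sqrt N\log N)$ calls.

A call is made as in distributed query algorithms [15]. Alice applies her factor, controlled by the label of the term, and teleports the label to Bob. He applies his factor and teleports it back. This costs $O(\log N)$ ebits. ∎

## IV. Channel conversion

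A channel acting on $\xi^{\otimes n}$ can obviously create $\mathcal M_\xi^{\otimes n}$. We now prove the converse. In the language of [16], the dynamic resource $\langle\mathcal M:\xi\rangle$ and the static resource $\mathcal M_\xi$ agree, up to classical communication and sublinear entanglement.

**Theorem 5.** *For every channel $\mathcal M$ and every state $\xi$, LOCC with $\mathcal M_\xi^{\otimes n}$ and $o(n)$ ebits implements $\mathcal M^{\otimes n}$ with vanishing error on all inputs with marginal $\xi^{\otimes n}$.*

*More precisely, for each $\delta>0$ there is a neighbourhood $\mathcal U$ of $\xi$ in the state space with the following property. For all $K,\eta>0$, all sufficiently large $n$, and every $\hat\xi\in\mathcal U$ known to Alice, LOCC with $\mathcal M_\xi^{\otimes n}$ and $\delta n$ ebits implements $\mathcal M^{\otimes n}$ with error at most $\eta$ on all inputs with $\Delta_{\hat\xi}\le Kn$.*

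**Proof.** Let $s>0$ be small, and let $\mathcal U$ consist of the states with $\|\hat\xi-\xi\|_\infty<s/d$. Alice appends $\lceil sn\rceil$ copies of the state $\mathbb 1/d+(\xi-\hat\xi)/s$ to her input. This moves the centre to the full-rank state
$$\bar\xi=\frac{\xi+s\mathbb 1/d}{1+s}.$$
The padded input has $\Delta_{\bar\xi}\le3(Kn+d\lceil sn\rceil+2)$. The three contributions come from the input, the padding and the rounding. Nothing below depends on $\hat\xi$.

Next we remove degeneracies. Let $V:A\to BE$ be a Stinespring isometry of $\mathcal M$, with complementary channel $\mathcal M^c$. Choose a state $\nu$ that commutes with $\mathcal M^c(\bar\xi)$ and has distinct positive eigenvalues. For all small $s'>0$, the state $(1-s')\mathcal M^c(\bar\xi)+s'\nu$ has distinct positive eigenvalues too.

Dilate the channel $x\mapsto(1-s')x+s'(\operatorname{Tr}x)\nu$ to an isometry $E\to EC$, attaching the Kraus operator $\sqrt{1-s'}\,\mathbb 1$ to $|0\rangle^C$. Compose it with $V$ and give $C$ to Bob. The resulting isometry $\tilde V$ defines a channel $\tilde{\mathcal M}:A\to BC$ with $\operatorname{Tr}_C\tilde{\mathcal M}=\mathcal M$. Moreover,
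$$\tilde{\mathcal M}_{\bar\xi}\longrightarrow\mathcal M_\xi\otimes|0\rangle\langle0|^C\qquad(s,s'\to0).$$

Lemma 2, applied to the padded input, asks for a state $\tau$ with $N=(1+s)n+O(\sqrt n)$ ports. The parties proceed as follows.

1. They convert their $n$ copies into $\tilde{\mathcal M}_{\bar\xi}^{\otimes n}$ by Lemma 1, and prepare $N-n$ more by teleportation. For $s,s'$ small enough, depending on $\delta$ but not on $K,\eta$, this costs at most $\delta n/2+o(n)$ ebits.
2. They apply Lemma 4 to $\psi=\tilde V\psi_{\bar\xi}$ and $\phi_h=\tilde V\psi_{\bar\xi_h}$. Its hypotheses hold because the square root is differentiable at $\bar\xi$, and $\langle\psi|\phi_h\rangle=\operatorname{Tr}\sqrt{\bar\xi}\sqrt{\bar\xi_h}>0$. At a cost of $o(n)$ ebits, they obtain $(\mathrm{id}\otimes\tilde{\mathcal M}^{\otimes N})\tau$ to any fixed accuracy.
3. They run the protocol of Lemma 2, which commutes with the channels on the ports. Bob discards the padding and the systems $C$.

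This proves the second statement. The first follows by taking $\hat\xi=\xi$ and $K=d$, and letting $\delta,\eta$ decrease slowly with $n$. ∎

**Theorem 6.** *Eq. (1) holds for all channels $\mathcal N,\mathcal M$ and all $r>0$. If $\mathcal M^c$ is injective, then also $\Gamma_r^\diamond(\mathcal N\to\mathcal M)=\Gamma_r(\mathcal N\to\mathcal M)$.*

Injectivity is equivalent to the products $K_i^\dagger K_j$ of Kraus operators of $\mathcal M$ spanning all matrices on $A$. For example, it holds for every qubit amplitude damping channel with nonzero damping.

**Proof.** By Lemma 1, $\Gamma_r$ is continuous on pairs of states, so the extrema in (1) are attained. Call the right-hand side $\gamma$.

*Lower bound.* Suppose $c>\Gamma_r(\mathcal N\to\mathcal M)$, and fix $\xi$. Running the simulation on $\psi_\xi^{\otimes n}$, with Alice keeping the reference, produces a state $\omega$ within $\eta_n\to0$ of $\mathcal M_\xi^{\otimes n}$. Let $q=\lfloor rn\rfloor$, let $\xi'_t$ be the state entering the $t$-th use of $\mathcal N$, and put $\xi'=\frac1q\sum_t\xi'_t$.

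Keep $n$ fixed, and run $m\to\infty$ independent copies of this protocol in step. Their $t$-th channel uses act on an input with marginal $(\xi'_t)^{\otimes m}$. By Theorem 5, these uses can be replaced by $m$ copies of $\mathcal N_{\xi'_t}$ and $o(m)$ ebits.

The vector $q^{-1/2}\sum_t|t\rangle|\psi_{\xi'_t}\rangle$ purifies $\xi'$. So Alice can turn a copy of $\mathcal N_{\xi'}$ into $\mathcal N_{\xi'_t}$, with a known, uniformly random $t$. Hence $qm$ copies of $\mathcal N_{\xi'}$ supply all the required states, apart from a shortfall of $o(m)$ that is made up by teleportation.

Finally, Lemma 1 converts $\omega^{\otimes m}$ into $\mathcal M_\xi^{\otimes nm}$. Therefore
$$\min_{\xi'}\Gamma_r(\mathcal N_{\xi'}\to\mathcal M_\xi)\le c+\frac{\kappa(\eta_n,d^n)}n .$$
The last term tends to zero, and so $\gamma\le\Gamma_r\le\Gamma_r^\diamond$.

*Upper bound.* Alice first estimates the average marginal of her input. For $a=1,\dots,d^2$ in turn, she weakly measures $S_a=n^{-1/2}\sum_iH_a^{(i)}$, using the Kraus operators
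$$(2\pi w^2)^{-1/4}\exp\big(-(S_a-x_a)^2/4w^2\big),\qquad x_a\in\mathbb R.$$
Averaged over its outcome, this measurement applies $e^{ipS_a}$, with $p$ a centred Gaussian of variance $1/(4w^2)$. Let $\mathcal T$ be the composition of these averaged channels.

Immediately after the $a$-th measurement, $S_a-x_a$ has mean square $w^2$. Since $\|[S_a,S_b]\|\le2$, each later rotation changes $S_a$ by at most $2|p|$ in norm. At the end, $S_a-x_a$ therefore has root mean square at most $w+d^2/w$.

Let $\zeta_x$ be the state after the measurements, and let $\hat\xi$ be the state nearest in Hilbert-Schmidt norm to $\sum_ax_aH_a/\sqrt n$. Passing to the nearest state does not increase the distance to the average marginal of $\zeta_x$. Thus, for every input,
$$\mathbb E\,\Delta_{\hat\xi}(\zeta_x)\le nd^2(w+d^2/w)^2.\tag{8}$$

Fix $\delta>0$, and cover the state space by finitely many of the neighbourhoods from Theorem 5. Alice announces the centre $\xi$ of one that contains $\hat\xi$. The parties prepare $\mathcal M_\xi^{\otimes n}$ from $\lfloor rn\rfloor$ uses of $\mathcal N$ and $(\gamma+\delta)n$ ebits, and then apply Theorem 5. By (8) and Markov's inequality, its hypothesis holds with probability $1-\eta$, for a $K$ independent of $n$ and of the input. So, for each fixed $w$, they implement $\mathcal M^{\otimes n}\circ\mathcal T$ at cost $\gamma+2\delta$, with vanishing error in diamond norm.

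It remains to remove $\mathcal T$. On a product input, $S_a$ has variance at most one. Hence $e^{ipS_a}$ moves a purification by at most $|p|$, up to a phase, and $\mathcal T$ moves the input by at most $d^2/(2w)$.

For injective $\mathcal M^c$ we use an argument from channel estimation [17]. Its adjoint is surjective, so $H_a=V^\dagger(\mathbb 1\otimes h_a)V$ for some Hermitian $h_a$ on $E$. Put $Z_a=VH_a-(\mathbb 1\otimes h_a)V$, so that $V^\dagger Z_a=0$. With $s_a=n^{-1/2}\sum_ih_a^{(i)}$,
$$V^{\otimes n}S_a-s_aV^{\otimes n}=\frac1{\sqrt n}\sum_iV^{\otimes(i-1)}\otimes Z_a\otimes V^{\otimes(n-i)}.$$
The summands have orthogonal ranges, so the norm is at most $\|Z_a\|$. Consequently
$$\|V^{\otimes n}e^{ipS_a}-e^{ips_a}V^{\otimes n}\|\le|p|\,\|Z_a\|.$$
As $s_a$ acts only on the environment, $\|\mathcal M^{\otimes n}\circ\mathcal T-\mathcal M^{\otimes n}\|_\diamond=O(1/w)$, uniformly in $n$.

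In both cases, let $w$ grow slowly with $n$, and then let $\delta\to0$. ∎

**Corollary 7** (Coupling of channels). *Let $\mathcal N,\mathcal M:A\to B$ satisfy $\frac12\|\mathcal N-\mathcal M\|_\diamond\le\epsilon<\frac1{16}$. Then*
$$\Gamma_1(\mathcal N\to\mathcal M)\le5\sqrt\epsilon\,\log\frac{\min\{|A|,|B|\}}\epsilon .$$
*If $\mathcal M^c$ is injective, the same bound holds for $\Gamma_1^\diamond$.*

**Proof.** Take $\xi'=\xi$ in (1) and apply Lemma 1. ∎

**Remark 8.** In the settings of Theorem 6, it is optimal to use $\mathcal N$ in parallel on identical inputs, chosen after Alice's weak measurement. Neither further adaptivity nor entanglement between uses lowers the cost. The reduction of the two-way capacities to state distillation is the subject of [6], and we claim no novelty for that case.

## V. Discontinuities

Every channel simulates itself at no cost. We now give two families for which the cost does not tend to zero with the distance.

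Both proofs use the following consequence of Uhlmann's theorem.

(∗) Suppose a protocol implements $\mathcal M^{\otimes n}$ with error $\eta$ on a pure input. Then the joint state of $R$ and the environment of the protocol is within $\sqrt{2\eta}$ of a state obtained from the ideal one on $RE^n$ by a channel acting on $E^n$. The environment may include copies of all classical records.

The first obstruction comes from superpositions of macroscopically different inputs. If the environment of the target cannot distinguish two sources, the simulation must conceal which one it is serving.

**Theorem 9.** *For every integer $k\ge4$ there are channels $\mathcal M$ and $\mathcal N_\epsilon$, $0<\epsilon\le1$, with input dimension $2^{4k+1}+2^k$ and $\frac12\|\mathcal N_\epsilon-\mathcal M\|_\diamond\le\epsilon$, such that for all these $\epsilon$,*
$$\Gamma_r^\diamond(\mathcal N_\epsilon\to\mathcal M)\ge\frac{3k+1}2-r(k+2).$$
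*In particular, $\Gamma_1^\diamond(\mathcal N_\epsilon\to\mathcal M)\ge(k-3)/2$, and Eq. (1) fails for $\Gamma_1^\diamond$ when $\epsilon$ is small.*

We use the squashed entanglement $E_{sq}$, which is additive, LOCC monotone and asymptotically continuous [18]. We also use the relative entropy of entanglement $E_R$, which is convex, subadditive, monotone on average under LOCC [19], and asymptotically continuous [1].

**Proof.** Put $D=2^{4k}$ and
$$A=\mathbb C^{2D}\oplus\mathbb C^{2^k},\qquad B=\mathbb C^{2D}\oplus(\mathbb C^{2^k}\otimes\mathbb C^D),\qquad E=\mathbb C^D.$$
Call the summands block 0 and block 1. Define $\mathcal M$ by the isometry
$$|x,b\rangle\mapsto|x,b\rangle^B\otimes F^b|x\rangle^E,\qquad|y\rangle\mapsto|y\rangle\otimes|\Phi_D\rangle .$$
Here $b\in\{0,1\}$, $F$ is the Fourier transform, and $\Phi_D$ is maximally entangled between Bob's factor $\mathbb C^D$ and $E$.

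Let $\xi_j$ be maximally mixed on block $j$. Both $\xi_0$ and $\xi_1$ leave $E$ maximally mixed. The state $\mathcal M_{\xi_1}$ contains $k$ ebits. The state $\mathcal M_{\xi_0}$ is the flower state of [20], whose squashed entanglement is $1+\frac12\log D=2k+1$ [21].

Add to the output a classical flag, which $\mathcal M$ always leaves blank. The channel $\mathcal N_\epsilon$ applies $\mathcal M$, and then, with probability $\epsilon$, measures the block and writes the result in the flag.

Consider one use of $\mathcal N_\epsilon$, with an input of weight $p$ on block 0. We claim that it increases the entanglement between the two laboratories by at most
$$2+k+kp\quad\text{for }E_{sq},\qquad\quad2+k-kp\quad\text{for }E_R.\tag{9}$$
Since Bob can obtain $\mathcal N_\epsilon$ from $\mathcal M$ locally, it suffices to prove this for $\mathcal M$.

For $E_{sq}$ we argue as in [22]. Let $\bar A,\bar B$ be the remaining systems of the parties, and let $L$ be any extension. The chain rule and data processing give
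$$I(\bar A:B\bar B|L)\le I(\bar AA:\bar B|L)+S(A)+S(B)-S(E),$$
where the last three terms form the mutual information of $B$ with a purification of the channel input.

On block 0 we have $S(B)\le4k+1$ and $S(A)\le1+H(x|b)\le1+S(E)$, so these terms sum to at most $4k+2$. On block 1 they sum to at most $2k$. For a general input, $S(A)$ and $S(B)$ each exceed their averages over the blocks by at most one, while $S(E)$ is at least its average. The sum is therefore at most $4+2k+2kp$. Halving gives the first bound.

For $E_R$, pinch the output into three subspaces: block 1, and block 0 with $b=0$ or $b=1$. This pinching is a uniform mixture of three local unitaries, so it lowers $E_R$ by at most $\log3<2$ [20]. It has the same effect as the corresponding measurement by Alice on the input. In the two cases of block 0, the channel then measures $x$ and sends the classical result. In block 1 it can be implemented with $k$ ebits. Convexity and monotonicity on average give the second bound.

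Now take a simulation with ebit rate $c$ and diamond norm error $\eta\to0$. Run it on $\psi_{\xi_j}^{\otimes n}$, with Alice keeping the reference. Let $p_j$ be the weight of block 0, averaged over the $q=\lfloor rn\rfloor$ uses of $\mathcal N_\epsilon$. Applying (9) with $E_{sq}$ for $j=0$ and with $E_R$ for $j=1$,
$$\begin{aligned}c+r(2+k+kp_0)&\ge2k+1-o(1),\\ c+r(2+k-kp_1)&\ge k-o(1).\end{aligned}\tag{10}$$

Finally, run the simulation on
$$\tfrac1{\sqrt2}\big(|0\rangle^J|\psi_{\xi_0}\rangle^{\otimes n}+|1\rangle^J|\psi_{\xi_1}\rangle^{\otimes n}\big),$$
where $J$ is part of the reference. Let $Z$ count the flags equal to 0. Then $0\le Z\le q$ and $\mathbb E[Z|J=j]=\epsilon qp_j$. The ideal environment is independent of $J$. By (∗), the two conditional distributions of $Z$ are within $O(\sqrt\eta)$ of each other. Hence
$$|p_0-p_1|=O(\sqrt\eta/\epsilon)\to0.$$
Adding the inequalities (10) proves the theorem. ∎

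The second obstruction appears already for a known memoryless source. Let $\mathcal M$ take two qubits and deliver a uniformly random one of them, together with its index. Let $\mathcal N_\epsilon$ do the same, except that with probability $\epsilon$ it outputs an erasure symbol.

With backward communication, Bob can report the erasures. Without it, their cost does not vanish with $\epsilon$. A related classical obstruction, for random oblivious transfer, was found in [23].

**Theorem 10.** *Fix $0<\epsilon<1$. Suppose Alice may send any classical message, use $\mathcal N_\epsilon$ any finite number of times, and send $n/2500$ noiseless qubits, while Bob sends nothing. Then they cannot implement $\mathcal M^{\otimes n}$ with vanishing error on the maximally entangled input.*

The noiseless qubits can be used to establish ebits, so the statement also covers that form of assistance.

**Proof.** Suppose there are such protocols, with error $\eta\to0$. Alice produces a classical message $M$, a register $Q$ of at most $cn$ qubits with $c=1/2500$, and $N$ pairs of qubits for the channel uses. A random pattern $s\in\{1,2,\perp\}^N$ specifies the qubits $P_s$ that Bob receives.

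Measure the two reference qubits of the $i$-th pair in a common random basis $\theta_i$, either Pauli $X$ or Pauli $Z$. Let $Y_i$ consist of $\theta_i$ and the two resulting signs.

*Removing $Q$.* By the chain rule,
$$\sum_iI(Y_i:Q\,|\,P_s\,s\,M\,Y_{<i})\le2cn.$$
Choose $i$ whose term is at most $2c$. Write $Y_i=(\theta,a_1,a_2)$ and $W=(M,Y_{<i})$.

The Fawzi-Renner theorem [24] says that if $I(Y:Q|C)\le2c$, then a channel $C\to CQ$ recovers the state of $YCQ$ with fidelity at least $2^{-c}$. The error is then at most $\sqrt{2c\ln2}<0.024$. Compose this channel with Bob's decoder and keep the $i$-th output.

For each $(s,W)$ we obtain a decoder that acts on $P_s$ alone and returns an index $J\in\{1,2\}$ and a qubit. For large $n$, measuring this qubit in the basis $\theta$ gives $a_J$, except with probability at most $1/40$.

*Two receivers.* Let $x$ be uniform in $\{1,2\}^N$, and let $\bar x$ be the opposite pattern. Erase the positions of each independently with probability $\epsilon$, to obtain $s$ and $s'$. The systems $P_s$ and $P_{s'}$ are disjoint, so we can run the decoder on both, obtaining indices $J$ and $J'$.

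Three qubits measured in a common random $X$ or $Z$ basis all agree with probability at most $3/4$, because the two agreement projectors have a product of norm $1/2$. The choice of $\theta$ can be postponed until both decoders have run. So, conditional on $J=J'$, at least one receiver errs with probability at least $1/4$. It follows that $\Pr[J=J']\le8/40$.

With probability at least $3/4$, therefore, the indices differ and both receivers are right. The product of their outcomes is then $a_1a_2$.

Let $O_s$ be the Hermitian contraction on $P_s$, depending on $(W,\theta)$, that gives the mean outcome of a receiver. Let $\bar O_x$ be its average over the erasures of $x$. For $-1\le t\le1$ define
$$f(t)=\mathbb E\,\big\langle a_1a_2\,\bar O_x\bar O_y\big\rangle,$$
where each $y_l$ independently equals $x_l$ with probability $(1+t)/2$. The brackets denote the expectation in the state that Alice emits, including the classical variables. We have shown that
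$$f(-1)\ge\tfrac12.\tag{11}$$

*The environment.* For $1-2\epsilon\le t\le1$, the patterns $x$ and $y$ differ at each position with probability at most $\epsilon$. The environment of $\mathcal N_\epsilon$ receives both qubits of a pair with probability $\epsilon$, and otherwise a uniformly random one. It can therefore sample $(x,y)$, with the required distribution, so that it holds every qubit on which $\bar O_x\bar O_y$ acts.

By the symmetry between $x$ and $y$, only the Hermitian part of this operator contributes to $f(t)$. Given $(W,\theta)$, the environment can measure it.

The ideal environment holds only one qubit of the $i$-th input pair. Even given $\theta$ and $Y_{<i}$, it is independent of $a_1a_2$. By (∗),
$$|f(t)|\le2\sqrt{2\eta}\qquad(1-2\epsilon\le t\le1).\tag{12}$$

*Analytic continuation.* Let $\Psi$ purify the emitted state, and put $u_x=a_1a_2\bar O_x\Psi$ and $v_x=\bar O_x\Psi$. Fourier expansion on the cube shows that $f$ is the polynomial
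$$f(t)=\sum_{S\subseteq[N]}t^{|S|}\langle\hat u(S),\hat v(S)\rangle .$$
For a fixed erased set $T$, let $v_x^T=O_s\Psi$. This function has norm at most one, and its Fourier coefficient at $S$ vanishes unless $S\cap T=\emptyset$. By Cauchy-Schwarz,
$$\|\hat v(S)\|^2\le(1-\epsilon)^{|S|}\,\mathbb E_T\|\hat v^T(S)\|^2 .$$
Parseval's identity now gives $\sum_S(1-\epsilon)^{-|S|}\|\hat v(S)\|^2\le1$, and likewise for $u$. Hence $|f(t)|\le1$ on the complex disc $|t|<1/(1-\epsilon)$, whatever the value of $N$.

By Montel's theorem, a subsequence of these polynomials converges to a holomorphic function on this disc. By (12), the limit vanishes on an interval, and hence identically. This contradicts (11). ∎

## VI. Conclusions

With two-way classical communication and sublinear entanglement, a finite-dimensional channel acting on a memoryless source can be replaced by its output state. Simulation of one channel by another thereby becomes a question about states, for product inputs in general and in diamond norm for targets with an injective complement. In these settings close channels are coupled at a cost of order $\sqrt\epsilon\log(d/\epsilon)$, the same order as in Winter's bound for the entanglement cost. Theorems 9 and 10 show that no bound vanishing with $\epsilon$ holds for all targets in diamond norm, or with forward communication alone.

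We do not have a formula for $\Gamma_r^\diamond$ when $\mathcal M^c$ is not injective. Theorem 9 suggests that all sources with the same environment state must be treated together. We also do not know for which channels the $o(n)$ ebits in Theorem 5 can be dispensed with, which matters when no entanglement can be distilled from the resource. Finally, the case in which only backward classical communication is free remains open.

## References

[1] A. Winter, *Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints*, Commun. Math. Phys. **347**, 291 (2016).

[2] L. Schmitt and D. Sutter, *Distillable entanglement is continuous*, arXiv:2610.35722.

[3] D. Leung and G. Smith, Commun. Math. Phys. **292**, 201 (2009).

[4] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, IEEE Trans. Inf. Theory **60**, 2926 (2014); M. Berta, M. Christandl and R. Renner, Commun. Math. Phys. **306**, 579 (2011).

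[5] M. Berta, F. G. S. L. Brandão, M. Christandl and S. Wehner, IEEE Trans. Inf. Theory **59**, 6779 (2013).

[6] *Two-way assisted quantum and secret-key capacities from bipartite state distillation*, arXiv:2612.25102.

[7] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

[8] S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[9] S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. **101**, 240501 (2008).

[10] M. Studziński, M. Mozrzymas, P. Kopszak and M. Horodecki, *Efficient multi port-based teleportation schemes*, IEEE Trans. Inf. Theory **68** (2022).

[11] L. Lami, *A solution of the generalised quantum Stein's lemma*, IEEE Trans. Inf. Theory **71** (2025).

[12] S. Yoshida, Y. Koizumi, M. Studziński, M. T. Quintino and M. Murao, *One-to-one correspondence between deterministic port-based teleportation and unitary estimation*, arXiv:2408.11902.

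[13] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[14] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, Phys. Rev. Lett. **114**, 090502 (2015).

[15] H. Buhrman, R. Cleve and A. Wigderson, Proc. 30th STOC, 63 (1998).

[16] I. Devetak, A. W. Harrow and A. Winter, IEEE Trans. Inf. Theory **54**, 4587 (2008).

[17] A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008).

[18] M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004); R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[19] V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998).

[20] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. **94**, 200501 (2005).

[21] M. Christandl and A. Winter, IEEE Trans. Inf. Theory **51**, 3159 (2005).

[22] M. Takeoka, S. Guha and M. M. Wilde, IEEE Trans. Inf. Theory **60**, 4987 (2014).

[23] S. Garg, Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, *Cryptography with one-way communication*, Proc. CRYPTO 2015.

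[24] O. Fawzi and R. Renner, Commun. Math. Phys. **340**, 575 (2015).
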